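# The Limits of Randomization for Plurality Points and Proportional Clustering from Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized rules that see only the rankings of $n$ agents over a finite set of candidates, which need not contain the agents. For $\beta>1/3$, no such rule finds a $\beta$-plurality point with constant probability, even if it may look up the exact distances of $o(n)$ agents. For $\beta=1/3$, the optimal success probability is exactly $1/2$. With $k$ centers, the optimal worst-case probability of finding an $\alpha$-Droop proportional clustering is $0$ for $\alpha<3$ and $2^{-\Theta(k)}$ for $3\le\alpha<2+\sqrt5$. Thus randomization improves, in expectation, on the factor $2+\sqrt5$ of Kellerhals and Peters for one center, but the improvement vanishes as $k$ grows.

## 1 Introduction

This note asks how much randomization helps when a plurality point (Aronov et al., 2021) or a proportional clustering (Chen et al., 2019) must be chosen from rankings alone. Kellerhals and Peters (2025) observed that a $\beta$-plurality point is the same as a $\frac1\beta$-Droop proportional clustering with one center. They related both notions to metric distortion and showed that rankings suffice for the factor $2+\sqrt5$. This is optimal for deterministic rules (Kalayci et al., 2024).

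The link to distortion suggests that lotteries should do better. There, the deterministic optimum is $3$ (Gkatzelis et al., 2020), while a randomized rule achieves $2.753$ (Charikar et al., 2024). For plurality points and proportional clustering, we know of no randomized ordinal guarantee below $2+\sqrt5$. The best lower bound we know that covers randomized rules is $2.1508$, below which a solution need not exist at all (Cookson et al., 2026a).

We show that there are two exact thresholds, $3$ and $2+\sqrt5$. Below $3$, the success probability of every rule can be made arbitrarily small, even on instances that have a $1$-plurality point. From $3$ on, a rule can succeed with a probability that depends only on $k$. For $k=1$ and factor $3$, the best such probability is $1/2$. For every factor in $[3,2+\sqrt5)$, it is exponentially small in $k$.

Kellerhals and Peters ask whether better bounds for one center carry over to many centers. For randomized ordinal rules they do not: the best expected factor is at most $3.62$ for $k=1$ and tends to $2+\sqrt5\approx4.24$ as $k$ grows.

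## 2 Ordinal Rules and Their Success Probability

We first recall the fairness notion and then state our main result.

### 2.1 Proportional clustering and plurality points

We are given a set $N$ of $n$ agents, a finite set $C$ of candidates, and a (pseudo)metric $d$ on $N\cup C$. An *outcome* is a nonempty set $W\subseteq C$ of at most $k$ centers. The Droop quota is $\ell=\lfloor n/(k+1)\rfloor+1$.

**Definition 1.** Let $\alpha\ge1$. A pair $(S,q)$ with $S\subseteq N$, $|S|\ge\ell$, and $q\in C$ *$\alpha$-blocks* $W$ if $\alpha\cdot d(i,q)<d(i,W)$ for all $i\in S$. If no pair does, $W$ is *$\alpha$-Droop proportional*. The *factor* of $W$ is the least such $\alpha$, or $\infty$ if there is none.

For $k=1$, a candidate is a $\beta$-plurality point exactly if its factor is at most $1/\beta$ (Kellerhals and Peters, 2025, Theorem 2).

As in Kalayci et al. (2024), agents need not be candidates. The ordinal upper bounds of Kellerhals and Peters hold in this model. Our lower bounds make no claim about the special case $N\subseteq C$, where factor $2$ is attainable when distances are known (Cookson et al., 2026b).

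### 2.2 Randomized ordinal rules

A *profile* gives each agent $i$ a strict ranking $\succ_i$ of $C$. A metric is *consistent* with the profile if $a\succ_i b$ implies $d(i,a)\le d(i,b)$. A *randomized ordinal rule* maps each profile to a lottery over outcomes.

**Definition 2.** Let $P_k(\alpha)$ be the supremum of all $\pi$ for which some randomized ordinal rule returns an $\alpha$-Droop proportional outcome with probability at least $\pi$, for every profile and every consistent metric.

Kellerhals and Peters (2025, Theorem 5) prove that every outcome satisfying $\ell$-rank-JR has factor at most $2+\sqrt5$. Such an outcome can be found greedily from the rankings, so $P_k(2+\sqrt5)=1$. We treat all smaller factors.

**Theorem 1.** *Let $k\ge1$.*

1. *If $1\le\alpha<3$, then $P_k(\alpha)=0$.*
2. *If $3\le\alpha<2+\sqrt5$, then*
$$e^{-k}\le\frac{k!}{(k+1)^k}\le P_k(\alpha)\le\min\left\{\tfrac23,\left(\tfrac23\right)^{(k-4)/6}\right\}.$$
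3. *$P_1(3)=1/2$.*

| | $\alpha<3$ | $\alpha=3$ | $3<\alpha<2+\sqrt5$ | $\alpha\ge2+\sqrt5$ |
|---|---|---|---|---|
| One center | $0$ | $1/2$ | in $[1/2,\,2/3]$ | $1^{\clubsuit}$ |
| $k$ centers | $0$ | $2^{-\Theta(k)}$ | $2^{-\Theta(k)}$ | $1^{\clubsuit}$ |

*Table 1: The optimal success probability $P_k(\alpha)$. Entries marked $\clubsuit$ are due to Kellerhals and Peters (2025).*

The closest earlier result concerns the median distance of the agents to the winner. For this objective, Anshelevich and Postl (2017) improve the deterministic distortion $5$ to an expected distortion of $4$, and prove a randomized lower bound of $3$. Their lower bound holds on the line, where a weak Condorcet winner exists and can be read off the rankings. It therefore gives no bound for plurality points.

Each of our lower bounds fixes a profile and draws a consistent metric at random. If every fixed outcome succeeds with probability at most $\pi$, then by averaging every rule succeeds with probability at most $\pi$ in one of these metrics.

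For a fixed $\alpha$, ties and zero distances in these constructions are inessential. One may add a fixed metric whose distances between distinct points lie in $[\eta,2\eta]$ and increase strictly along every ranking. Since blocking is defined by strict inequalities, all blocking pairs survive for small $\eta>0$.

The following lemma lifts lower bounds from one center to $k$ centers.

**Lemma 1.** *Fix $\alpha\ge1$, a profile with $2\ell-1$ agents, and finitely many consistent metrics. For every $k$, they can be extended, using the same new distances in all metrics, so that every $\alpha$-Droop proportional outcome for $k$ centers contains exactly one original candidate. This candidate has factor at most $\alpha$ in the original one-center instance.*

*Proof.* Add $k-1$ new locations, each holding one candidate and $\ell$ agents. Each is at distance $L$ from all other locations, where $L$ exceeds $\alpha$ times every original distance. New agents rank their own candidate first, and original agents rank the new candidates last. There are now $(k+1)\ell-1$ agents, so the Droop quota is still $\ell$.

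An $\alpha$-Droop proportional outcome $W$ contains every new candidate, since otherwise the agents located there block. It also contains an original candidate $p$, since otherwise the original agents block. This uses all $k$ centers, and $d(i,W)=d(i,p)$ for every original agent $i$. Hence any pair that blocks $\{p\}$ in the original instance also blocks $W$. ∎

## 3 A Lower Bound of 3 for Randomized Rules

In our construction, every candidate is one agent short of being close to a majority. A few hidden agents then move closer to the candidates for which they are the missing agent. This suffices to defeat almost every candidate.

The bound holds for rules with much more than ordinal information. An *agent query* reveals all distances from one agent.

**Theorem 2.** *Let $k=1$, $\ell\ge2$, and $n=2\ell-1$. There is a profile and a finite family of consistent metrics with the following properties.*

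1. *All metrics in the family have the same agent–agent and candidate–candidate distances, and each has a $1$-plurality point.*
2. *Consider any randomized rule that knows the family and makes at most $t<\ell$ adaptive agent queries, and let $\gamma=(t+1)/\ell$. In some metric of the family, the rule returns a candidate of factor less than $3$ with probability at most $\gamma\,(1+\ln(1/\gamma))$.*

*Proof.* The candidates are all pairs $(M,g)$ with $M\subseteq N$, $|M|=\ell$, and $g\in M$. Agent $i$ ranks them in three tiers, with a fixed arbitrary order inside each tier:

- first, the candidates with $i\in M\setminus\{g\}$;
- then, those with $g=i$;
- last, those with $i\notin M$.

For every $H\subseteq N$, define
$$
d_H\big(i,(M,g)\big)=\begin{cases}1&\text{if } i\in M\setminus\{g\},\text{ or if } i=g \text{ and } g\in H,\\ 3&\text{otherwise.}\end{cases}
$$
Any two agents are at distance $2$, and so are any two candidates. Every triangle has a side of length $2$, so none has side lengths $1,1,3$. Thus $d_H$ is a metric. It is consistent, because agent $i$ has distance $1$ to her first two tiers if $i\in H$, and to her first tier otherwise.

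If $g\in H$, then $(M,g)$ is at the minimum possible distance from a majority, so it is a $1$-plurality point. If $H=\emptyset$, no candidate is at distance $1$ from a majority, so every candidate is a $1$-plurality point. This proves the first claim.

Now let $p=(M,g)$ be any candidate and put $S=(N\setminus M)\cup\{g\}$, so that $|S|=\ell$. Suppose that
$$
g\notin H\quad\text{and}\quad H\cap S\ne\emptyset. \tag{1}
$$
Choose $j\in H\cap S$ and let $q=(S,j)$. Every agent of $S$ has distance $1$ to $q$ and distance $3$ to $p$. Hence the factor of $p$ is at least $3$.

Put each agent into $H$ independently with probability $\delta=\ln(1/\gamma)/\ell$, which lies in $[0,1)$. Fix the random choices of the rule and run it on $d_\emptyset$. Let $T$ be the set of agents it queries, let $p=(M,g)$ be its output, and define $S$ as above. None of these depends on $H$.

The answer to a query of agent $i$ depends only on whether $i\in H$. So if $H\cap T=\emptyset$, the rule also returns $p$ on $d_H$. By (1), its output can have factor less than $3$ only if $H$ meets $T\cup\{g\}$ or misses $S$. This has probability at most
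$$
(t+1)\delta+(1-\delta)^\ell\le\gamma\ln(1/\gamma)+\gamma .
$$
Averaging over the random choices of the rule and over $H$ proves the second claim. ∎

The bound tends to $0$ whenever $t=o(n)$. Without queries it is $(1+\ln\ell)/\ell$, and together with Lemma 1 this proves Theorem 1(1). In contrast, querying all $n$ agents allows greedy capture to reach factor $1+\sqrt2$ (Chen et al., 2019; Kellerhals and Peters, 2025).

## 4 Factor 3 Using Only Ordinal Information

We next show that the constant $3$ in Theorem 2 is best possible. For a lottery $x$ over $C$, write $x(\succeq_i c)$ and $x(\succ_i c)$ for the probability of the candidates that $i$ ranks weakly and strictly above $c$.

The following lemma is a version of the ordinal Lindahl equilibria of Song, Nguyen, and Lin (2025). Related lotteries appear in Charikar et al. (2025). We include a proof of the form we need.

**Lemma 2.** *For every profile and every $\tau\in(0,1)$ there is a lottery $x$ over $C$ such that*

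- *(a) for every $q\in C$, at most $\tau n$ agents have $x(\succeq_i q)<\tau$;*
- *(b) for every $p$ with $x_p>0$, at least $\tau n$ agents have $x(\succ_i p)<\tau$.*

*Proof.* For a lottery $x$, let $A_i(x)$ be the set of vectors $a_i\in[0,1]^C$ such that, for all $c$,
$$
a_{ic}\,x_c=\min\{\tau,x(\succeq_i c)\}-\min\{\tau,x(\succ_i c)\},
$$
and $a_{ic}=1$ whenever $x(\succeq_i c)<\tau$. The right-hand side lies in $[0,x_c]$ and equals $x_c$ if $x(\succeq_i c)<\tau$. Hence $A_i(x)$ is nonempty. It is convex, and the correspondence $A_i$ has a closed graph.

For $a=(a_i)_{i\in N}$, let $X(a)$ be the set of lotteries maximizing $\sum_c x_c\sum_i a_{ic}$. By Kakutani's theorem, there are $x$ and $a$ with $x\in X(a)$ and $a_i\in A_i(x)$ for all $i$.

Telescoping gives $\sum_c a_{ic}x_c=\tau$ for each $i$. Therefore $\sum_i a_{ic}\le\tau n$ for every $c$, with equality if $x_c>0$. The inequality gives (a). If $x_p>0$, the equality shows that at least $\tau n$ agents have $a_{ip}>0$. Each of them has $x(\succ_i p)<\tau$, which gives (b). ∎

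Our rule samples from this lottery. The analysis uses the standard greedy packing argument for bottleneck problems (Hochbaum and Shmoys, 1986). Cookson et al. (2026b) also approach proportional clustering through an equilibrium theorem, in their case Scarf's. Here the packing occurs only in the analysis, since the rule does not know the distances.

**Theorem 3.** *For every profile and every $k$, there is a lottery $x$ over $C$ such that, in every consistent metric, $k$ independent draws from $x$ form a $3$-Droop proportional outcome with probability at least $k!/(k+1)^k$. If $k=1$, then in addition every candidate in the support of $x$ has factor at most $2+\sqrt5$.*

*Proof.* Choose $\tau$ with $1/(k+1)<\tau<\ell/n$, and take $x$ from Lemma 2. Let $T_i$ be the shortest prefix of $i$'s ranking that has probability at least $\tau$.

Fix a consistent metric. Go through the agents in order of nondecreasing diameter of $T_i$. Keep an agent if her set is disjoint from the sets of all agents kept so far. Let $K$ be the set of kept agents. Since $\tau>1/(k+1)$, we have $|K|\le k$.

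We claim that any outcome $W$ that meets $T_z$ for every $z\in K$ is $3$-Droop proportional. Let $|S|\ge\ell$ and $q\in C$. As $\ell>\tau n$, Lemma 2(a) gives an agent $i\in S$ with $x(\succeq_i q)\ge\tau$. All of $T_i$ is then within distance $d(i,q)$ of $i$, so $\operatorname{diam}T_i\le2d(i,q)$. By construction, some $z\in K$ has $T_z\cap T_i\neq\emptyset$ and $\operatorname{diam}T_z\le\operatorname{diam}T_i$. For $c\in T_z\cap T_i$ and $w\in W\cap T_z$ we obtain
$$
d(i,W)\le d(i,c)+d(c,w)\le3\,d(i,q).
$$
Thus $(S,q)$ does not $3$-block $W$, proving the claim.

Generate a draw from $x$ by a uniform point of $[0,1]$. The sets $T_z$ with $z\in K$ are disjoint and have probability greater than $1/(k+1)$. We can therefore split $[0,1]$ into $k+1$ cells of equal measure so that, for each $z\in K$, one cell produces only candidates from $T_z$. Fix $k$ cells that include these. With probability $k!/(k+1)^k$, each of the fixed cells receives one of the $k$ draws, and then the claim applies.

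Finally, let $k=1$, $x_p>0$, $|S|\ge\ell$, and $q\in C$. Since $\tau>1/2$, Lemma 2(b) gives $i\in S$ with $x(\succ_i p)<\tau$. Lemma 2(a) gives $j\in S$ with $x(\succeq_j q)\ge\tau$. Hence some candidate $r$ satisfies $p\succeq_i r$ and $r\succeq_j q$. We finish as in Kellerhals and Peters (2025, Theorem 4). The triangle inequality yields
$$
d(i,p)\le d(i,q)+2d(j,q),\qquad d(j,p)\le3d(j,q)+2d(i,q).
$$
Let $\varphi=(1+\sqrt5)/2$. If $d(j,q)\le\varphi\,d(i,q)$, the first inequality gives $d(i,p)\le(2+\sqrt5)\,d(i,q)$. Otherwise, the second gives $d(j,p)\le(2+\sqrt5)\,d(j,q)$. ∎

The quantity $k!/(k+1)^k$ equals $\prod_{j=1}^k(j/(j+1))^j$, which is at least $e^{-k}$. This proves the lower bounds on $P_k$ in Theorem 1.

The packing in the proof uses only distances between candidates. A rule that knows these can compute $K$ and open one center in each $T_z$. Combining this with Theorem 2 and Lemma 1 settles the setting in which only the agents' locations are hidden.

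**Corollary 1.** *Suppose that a rule knows the rankings and all distances between candidates. For every $k$, a deterministic rule achieves factor $3$, and no randomized rule achieves any fixed smaller factor with a positive probability depending only on $k$.*

## 5 Lower Bounds Between 3 and $2+\sqrt5$

For $h\ge1$, let $\lambda_h>1$ be the solution of $\lambda^{h+1}=\lambda+1$, and let $\alpha_h=1+2\lambda_h$. Then $\alpha_1=2+\sqrt5$ and $\alpha_2\approx3.649$, and $\alpha_h$ decreases to $3$. The next construction extends the golden-ratio bound of Kalayci et al. (2024), which corresponds to $h=1$, to all odd Condorcet cycles.

**Theorem 4.** *If $1\le\alpha<\alpha_h$, then $P_k(\alpha)\le\frac{h+1}{2h+1}$ for every $k$.*

*Proof.* By Lemma 1, it suffices to treat $k=1$ with an odd number of agents. Take agents $0,\dots,2h$ and candidates $c_0,\dots,c_{2h}$. Agent $u$ ranks $c_u\succ c_{u-1}\succ c_{u-2}\succ\cdots$, with indices modulo $2h+1$. Write $\lambda=\lambda_h$ and $S=\{0,\dots,h\}$. For $s\in S$, set
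$$
d(s,c)=\begin{cases}\lambda^{s-1}&\text{if } c\in\{c_0,\dots,c_s\},\\ \lambda^{s-1}+2\lambda^s&\text{otherwise.}\end{cases}
$$
Agents outside $S$ have distance $\lambda^h$ to every candidate. These distances respect the rankings.

They extend to the shortest-path metric on $N\cup C$ provided that no edge is longer than a three-edge path between its endpoints. That is, we need
$$
d(i,c)-d(i,c')\le d(j,c)+d(j,c')\qquad\text{for all } i,j,c,c'.
$$
The left-hand side is positive only if $i=s\in S$ and $c\notin\{c_0,\dots,c_s\}$, and then it is at most $2\lambda^s$. There are three cases for $j$.

- If $j\notin S$, the right-hand side is $2\lambda^h\ge2\lambda^s$.
- If $j\in S$ and $c\in\{c_0,\dots,c_j\}$, then $j>s$. The right-hand side is at least $2\lambda^{j-1}\ge2\lambda^s$.
- Otherwise, the right-hand side is at least $2\lambda^{j-1}(1+\lambda)\ge2(1+\lambda)/\lambda=2\lambda^h\ge2\lambda^s$.

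Every agent of the majority $S$ is exactly $\alpha_h$ times as far from each of $c_{h+1},\dots,c_{2h}$ as from $c_0$. Hence $(S,c_0)$ $\alpha$-blocks these $h$ candidates. The profile is invariant under rotating all indices. Under a uniformly random rotation of the metric, each fixed candidate is therefore blocked with probability at least $h/(2h+1)$. ∎

Letting $h\to\infty$ gives $P_1(3)\le1/2$, which completes Theorem 1(3). The case $h=1$ gives the bound $2/3$ in Theorem 1(2). For the remaining bound we use many independent copies of this case.

**Theorem 5.** *For every $k\ge2$ there is a profile on which every randomized ordinal rule, in some consistent metric, achieves a factor less than $2+\sqrt5$ with probability at most $(2/3)^{(k-4)/6}$. The same holds with the Hare quota $n/k$ in place of the Droop quota.*

*Proof.* Take $t=\lfloor2k/3\rfloor$ copies of the instance from Theorem 4 with $h=1$, and rotate their metrics independently and uniformly. Points in different copies are at distance $L$, where $L$ exceeds five times the diameter of a copy. Each agent ranks her own copy first and the other candidates in a fixed order. Since $n=3t\le2k$, any two agents meet both quotas.

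Fix an outcome $W$. At most $k/2$ copies contain two or more centers. Hence at least $t-k/2\ge(k-4)/6$ copies contain at most one. A copy without a center forces a factor of at least $5$. A copy with exactly one center forces a factor of at least $2+\sqrt5$ with probability at least $1/3$, independently of the other copies. The bound follows. ∎

This completes the proof of Theorem 1. We also obtain bounds on the expected factor.

**Corollary 2.** *Let $E_k$ be the infimum, over randomized ordinal rules, of the worst-case expected factor. Then $3\le E_1\le(5+\sqrt5)/2<3.62$, while $E_k\to2+\sqrt5$ as $k\to\infty$.*

*Proof.* Theorem 2 gives $E_1\ge3$. For $k=1$, the lottery of Theorem 3 has factor at most $3$ with probability at least $1/2$, and at most $2+\sqrt5$ always. This gives the upper bound on $E_1$. Finally, $E_k\le2+\sqrt5$ by Kellerhals and Peters (2025), and Theorem 5 gives $E_k\ge(2+\sqrt5)\big(1-(2/3)^{(k-4)/6}\big)$. ∎

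We do not determine $P_1(\alpha)$ for $3<\alpha<2+\sqrt5$. However, Theorem 4 uses only one blocking pair per metric, and among such arguments it is exactly optimal.

To state this, let $k=1$ and define $Q(\alpha)$ like $P_1(\alpha)$, but with a weaker requirement. For every profile, every consistent metric, and every *fixed* pair $(S,q)$, the winner must avoid being $\alpha$-blocked by that pair with probability at least $\pi$. This models a challenger who commits to a candidate and a coalition before the draw. The proof of the following theorem is in the appendix.

**Theorem 6.** *We have $Q(\alpha)=1/2$ for $1\le\alpha\le3$. For every $h\ge1$, we have $Q(\alpha)=\frac{h+1}{2h+1}$ for $\alpha_{h+1}\le\alpha<\alpha_h$.*

In particular, Theorem 2 could not have been proved with a single blocking pair per metric.

## 6 Conclusion

With rankings alone, $3$ is the smallest factor attainable with a probability depending only on $k$. The factor $2+\sqrt5$ is the smallest attainable with a probability independent of $k$ as well.

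Several questions remain for one center. Is $P_1(\alpha)=Q(\alpha)$ for all $\alpha>3$? Is $E_1=3$? Our lotteries come from fixed-point theorems, and we do not know how to compute them in polynomial time. Finally, Theorem 2 uses exponentially many candidates. Does it still hold when their number is polynomial in $n$?

## Appendix: The Optimal Probability Against a Fixed Deviation

We use two known results.

**Fractional stable matchings** (Aharoni and Fleiner, 2003). Let $\mathcal E$ be a finite family of nonempty subsets of $N$, and let every agent linearly order the members that contain her. Then there are weights $y_e\ge0$ with $\sum_{e\ni i}y_e\le1$ for all $i$ and the following property. Every $e\in\mathcal E$ contains an agent $i$, its *witness*, such that the members containing $i$ that she ranks weakly above $e$ have total weight $1$.

Repeated sets are allowed. To see this, give each member a private dummy agent. If the dummy is a witness of $e$, then $y_e=1$, so every agent of $e$ is a witness.

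**The Motzkin–Straus inequality** (1965). If a graph has adjacency matrix $B$ and independence number at most $a$, then $\nu^\top(I+B)\nu\ge1/a$ for every probability vector $\nu$.

*Proof of Theorem 6.* The upper bounds follow from the proof of Theorem 4, letting $h\to\infty$ when $\alpha\le3$.

For $Q(\alpha)\ge1/2$, use the lottery of Theorem 3. Every pair $(S,q)$ has an agent $i\in S$ with $x(\succeq_i q)>1/2$, and the pair does not block any $p\succeq_i q$.

It remains to show that $Q(\alpha)\ge\frac{h+1}{2h+1}$ for $\alpha\ge\alpha_{h+1}$. Write $\lambda=\lambda_{h+1}$, so that $\lambda^{h+2}=1+\lambda$ and $\alpha\ge1+2\lambda$.

*The lottery.* A *layered majority* $e=(S,f)$ consists of a set $S$ of at least $\ell$ agents and a map $f\colon S\to\{0,\dots,h\}$. For $i\in S$, let $\kappa_i(e)$ be $i$'s least preferred candidate among
$$\{\operatorname{top}(j): j\in S,\ f(j)\le f(i)\},$$
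where $\operatorname{top}(j)$ is $j$'s first choice. Agent $i$ orders the layered majorities containing her by her preference for $\kappa_i(e)$, breaking ties arbitrarily.

Take a fractional stable matching $y$. Its total weight $Y$ is at most $n/\ell<2$. Let $V$ be the set of agents with $\sum_{e\ni i}y_e=1$. It contains all witnesses.

For $i,j\in V$, write $i\to j$ if some $e=(S,f)$ of positive weight contains both and has $f(j)\le f(i)$. Then $i\to i$ for all $i\in V$. Since $Y<2$, any two agents of $V$ share a member of positive weight, so $i\to j$ or $j\to i$.

Call two distinct agents *mutual* if both relations hold. For any $U\subseteq V$ with $|U|=2h+2$, we have $\sum_e y_e|e\cap U|=2h+2$. As $Y<2$, some member of positive weight contains more than $h+1$ agents of $U$. Two of them lie in the same layer and are mutual. Hence the graph of mutual pairs has independence number at most $2h+1$.

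Let $B$ be the adjacency matrix of this graph, let $A$ be the $0/1$ matrix of the relation $\to$, and let $J$ be the all-ones matrix. Then $A+A^\top=J+I+B$. Every probability vector $\nu$ on $V$ therefore satisfies
$$
\nu^\top A\nu\ge\frac12\left(1+\frac1{2h+1}\right)=\frac{h+1}{2h+1}.
$$
By the minimax theorem, there is a distribution $\mu$ on $V$ with $\mu(\{j:i\to j\})\ge\frac{h+1}{2h+1}$ for every $i\in V$. The rule draws $j$ from $\mu$ and returns $\operatorname{top}(j)$.

*The analysis.* Fix a consistent metric and a pair $(S,q)$, and let $Z$ be the set of candidates that this pair $\alpha$-blocks. Put
$$R=\max_{i\in S}d(i,q),\qquad r_i=\max\{d(i,q),\,R\lambda^{-(h+1)}\}.$$
We claim that
$$
d(i,p)>(1+2\lambda)\,r_i\qquad\text{for all } i\in S,\ p\in Z. \tag{2}
$$
This is immediate if $r_i=d(i,q)$. Otherwise $r_i=R\lambda/(1+\lambda)$. The agent attaining $R$ shows that $d(q,p)>2\lambda R$. Thus $d(i,p)>2\lambda R-r_i=(1+2\lambda)r_i$, proving (2).

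Choose $f(i)\in\{0,\dots,h\}$ with $R\lambda^{f(i)-h-1}\le r_i\le R\lambda^{f(i)-h}$, and let $e=(S,f)$. If $f(j)\le f(i)$, then $r_j\le\lambda r_i$, and so
$$
d(i,\operatorname{top}(j))\le d(i,q)+2d(j,q)\le(1+2\lambda)\,r_i .
$$
Hence $d(i,\kappa_i(e))\le(1+2\lambda)r_i$ for every $i\in S$.

Now let $i$ be a witness of $e$. Every $e'$ of positive weight that contains $i$ satisfies $\kappa_i(e')\succeq_i\kappa_i(e)$. Consequently $i\to j$ implies $\operatorname{top}(j)\succeq_i\kappa_i(e)$, and then $\operatorname{top}(j)\notin Z$ by (2). The winner thus lies outside $Z$ with probability at least $\mu(\{j:i\to j\})\ge\frac{h+1}{2h+1}$. ∎
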